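# Universal Sample Coding: The Optimal Cost up to a Vanishing Term

Claude

*Autonomous unpublished manuscript*

## Abstract

An encoder knows a distribution $P$ on $k$ symbols and wants a decoder, with which it shares randomness, to output $n$ exact i.i.d. samples from $P$. Kobus, Tung and Gündüz bounded the cost of this task to within a multiplicative constant, and one-shot channel simulation results narrow this to an additive constant. We determine the minimax cost up to $o(1)$ for every $k$. With ideal codeword lengths it is
$$\frac{k-1}{2}\log n+\log\frac{\pi^{k/2}}{\Gamma(k/2)}+\kappa_{k-1}+o(1),$$
where $\kappa_d$ is the optimal constant of a $d$-dimensional Gaussian simulation problem. Prefix-free codes pay an additional periodic term smaller than $0.087$ bits. For $k=2$ we evaluate both terms, and the ideal cost is $\frac12\log n+0.1251\ldots+o(1)$. For every $k\ge3$ we prove that the layered-entropy lower bound on the constant is not attained. We also give explicit codes of cost $\frac{k-1}{2}\log n+O(k)$ under each of three restrictions: unknown $n$, no common randomness, or fixed message length.

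## 1 Introduction

Suppose that an encoder knows a distribution $P$ on $k$ symbols and that a remote decoder needs $n$ independent samples from it. How many bits must pass between them? The encoder could draw the samples and send their counts, at a cost of about $(k-1)\log n$ bits. But the decoder will accept any samples that have the right law, and this freedom saves communication.

Kobus et al. (2024) named this problem *universal sample coding*, with applications to federated learning and generative models in mind. They showed that its cost is at least the redundancy of universal source coding, $\frac{k-1}{2}\log n+O(1)$. Their algorithm sends the samples in growing batches and comes within a constant factor of this bound. General one-shot methods remove the factor, but leave an additive gap that does not vanish with $n$.

We close the gap. At scale $n^{-1/2}$, generating the counts resembles simulating a Gaussian channel. We convert codes for either problem into codes for the other with vanishing loss, preserving exact simulation in both directions.

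Our contributions are as follows, with $d=k-1$:

- We determine the minimax cost up to $o(1)$ for every $k$, both for ideal lengths and for prefix-free codes (Theorem 5.1).
- We prove the matching lower bound on average over the Jeffreys prior (Theorem 5.4). It exceeds the source coding redundancy by a positive constant, which is $0.5207\ldots$ bits for $k=2$ and ideal lengths.
- We evaluate the answer for $k=2$, and show that the layered-entropy bound is tight only in that case (Theorem 6.1).
- We give a sequential algorithm that is within $7d$ bits of optimal for all $n$ simultaneously. We also give exact codes without common randomness, and exact fixed-length codes, with the optimal leading term (Theorem 7.1).

**Table 1:** Bits sufficient for $n$ exact samples.

| Result | Cost |
|---|---|
| Kobus et al. (2024) | $V_k(c)\log n+o(\log n)$, with $V_k(c)>d/2$ |
| Known one-shot methods | $\frac d2\log n+O_k(1)$ |
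| Theorem 5.1 | optimal up to $o(1)$ |
| Theorem 7.1, unknown $n$ | $\frac d2\log(1+n/d)+4d$ |
| Theorem 7.1, no common randomness | $\frac d2\log n+6d$ |
| Theorem 7.1, fixed length | $\frac d2\log n+4d$ |

## 2 Notation

Logarithms are to base 2, $k\ge2$, and $d=k-1$. We identify the simplex $\mathcal P_k$ with a subset of $\mathbb R^d$ by dropping the last coordinate, and treat count vectors in the same way. Put
$$J=\int_{\mathcal P_k}\prod_{i=1}^kP(i)^{-1/2}\,dP=\frac{\pi^{k/2}}{\Gamma(k/2)},\qquad V_n=Jn^{d/2},\qquad j_n=\lfloor\log V_n\rfloor .$$
The Jeffreys prior $\Omega_J$ has density $J^{-1}\prod_iP(i)^{-1/2}$.

We write $G\sim\mathcal N(0,I_d)$, $|B|$ for the volume of a set, and $\omega_d$ for the volume of the unit ball. Total variation distance is $\mathrm{TV}$, and $\mathbf E[X;B]=\mathbf E[X\mathbf 1_B]$. The letter $C$ denotes constants that depend only on $k$ and may change from line to line.

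## 3 Background

The main theorem of Kobus et al. (2024) bounds the expected cost by $V_k(c)\log n+o(\log n)$ for every $c>0$, where
$$V_k(c)=\frac{c}{\ln(1+c)}\,\frac d2+\frac{\ln\left(\frac{d}{2\ln2}+1\right)+5\ln2}{\ln(1+c)}+1 .$$
Their lower bound is the mutual information between $P$ and the samples. Its maximum over priors is the minimax redundancy, which Xie and Barron (1997) showed to be
$$\log V_n-\tfrac d2\log(2\pi e)+o(1).\tag{1}$$

One can instead treat $P\to X^n$ as a single channel. The strong functional representation lemma (Li and El Gamal, 2018; see Li, 2026, for a sharp form) then gives $\frac d2\log n+\log\log n+O_k(1)$. Rejection sampling from the normalized maximum likelihood distribution of Shtarkov (1987) gives $\frac d2\log n+O_k(1)$. We regard both as known.

Hill et al. (2026) and Flamich et al. (2026) place the optimal conditional entropy for simulating a channel between its *functional information* $I_F$ and $I_F+\log e$. Prefix-free coding adds up to one more bit. Li (2026) refines the upper bound. These results do not identify the constant term in our problem.

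For additive noise at high resolution, Hegazy and Li (2022) found the optimal entropy in the scalar unimodal case, in terms of the *layered entropy* of the noise. Ling and Li (2024) extended this to vectors with a gap of at most $\log e$. Section 6 uses their quantizers.

Choi and Li (2021) studied multiple samples without common randomness, mainly on infinite alphabets. When a vanishing error is permitted, $\frac d2\log n+o(\log n)$ bits are known to suffice (Hayashi and Tan, 2018). We allow no error.

## 4 Communication of samples

### 4.1 Schemes and codes

Let $\Lambda$ be $\mathbb Z$ or $\mathbb R$. A *scheme* for a family of distributions $(W_\theta)$ consists of:

- common randomness $Z$, which may include any private coins;
- a message $M=f(\theta,Z)$ from a countable set, and an output $g(M,Z)$;
- a length $\ell(m,Z)\in\Lambda\cup\{\infty\}$ for each message $m$.

All maps are measurable. We write $\ell=\ell(M,Z)$, and call $K=K(Z)=\sum_m2^{-\ell(m,Z)}$ the Kraft sum. The scheme *aborts* when $\ell=\infty$. It is *exact* if, for every $\theta$, it aborts with probability zero and $g(M,Z)\sim W_\theta$. A *code* is an exact scheme with $K\le1$.

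The cost of universal sample coding is
$$L_\Lambda(n)=\inf_{\text{codes for }(P^{\otimes n})}\ \sup_{P\in\mathcal P_k}\mathbf E\,\ell .$$
By Kraft's theorem, $L_{\mathbb Z}$ is the expected number of bits for codes that are prefix-free given $Z$. The ideal cost $L_{\mathbb R}$ ignores integer constraints, as entropy does.

Let $N$ be the count vector of $X^n\sim P^{\otimes n}$, and let $W_P$ be its law. A random permutation turns counts into samples, so codes for $(W_P)$ and for $(P^{\otimes n})$ are equivalent.

The next lemma makes an approximate scheme exact. Correcting a simulation by sampling from the residual is a standard idea (see, e.g., Yu and Tan, 2020). We need a version that tracks the Kraft sum.

**Lemma 4.1 (Repair).** *Suppose that $W_\theta\le SQ$ for all $\theta$, where $Q$ is a probability measure. Given a scheme, put*
$$\widetilde W_\theta(B)=\Pr\big(g(M,Z)\in B,\ \ell<\infty\big),\qquad \epsilon_\theta=\sup_B\big(W_\theta(B)-\widetilde W_\theta(B)\big).$$
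*For every $a\in\mathbb Z$ there is an exact scheme with Kraft sum $K+2^{-a}$ whose length $\ell'$ has the following property. On an event $\mathcal A$ of probability $1-\epsilon_\theta$ we have $\ell'=\ell<\infty$, and*
$$\mathbf E[\ell';\mathcal A^c]\le\epsilon_\theta(a+\log S)+7\sqrt{\epsilon_\theta}.$$

*Proof.* The encoder computes the output $y$ of the given scheme. If there is no abort, it accepts with probability $\frac{d(W_\theta\wedge\widetilde W_\theta)}{d\widetilde W_\theta}(y)$, and then sends the original message. Call this event $\mathcal A$. The accepted outputs contribute the measure $W_\theta\wedge\widetilde W_\theta$, of mass $1-\epsilon_\theta$.

The residual $W_\theta-W_\theta\wedge\widetilde W_\theta$ is at most $SQ$. On $\mathcal A^c$, the encoder samples from its normalization by rejection from a shared i.i.d. sequence with law $Q$, and sends only the accepted index. This index is geometric with mean $S/\epsilon_\theta$.

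Put $b=\lceil\log S\rceil$ and give index $i$ the length $a+b+2\lfloor\log\lceil i/2^b\rceil\rfloor+1$. These lengths have Kraft sum $2^{-a}$. By Jensen's inequality their mean is at most $a+\log S+4+2\log(1/\epsilon_\theta)$. Finally, $4\epsilon+2\epsilon\log(1/\epsilon)\le7\sqrt\epsilon$ on $[0,1]$. $\square$

### 4.2 Gaussian sample communication

A *Gaussian scheme of side $R$* is an exact scheme for $\mathcal N(\theta,I_d)$, $\theta\in[0,R)^d$. With $\theta$ uniform and independent of $Z$, define
$$F_\Lambda(v)=\inf\big\{\mathbf E\,\ell:\ \text{Gaussian schemes of any side }R\text{ with }\mathbf EK\le R^d2^{-v}\big\}.\tag{2}$$
Lengths may be negative here. Their mean is well defined because $\ell\ge-K$. This quantity plays the role of Zador's (1982) constant in quantization theory.

Lemma 4.1, applied to a scheme that always aborts, shows that $F_\Lambda<\infty$. Inequality (11) in Appendix C shows that $F_\Lambda>-\infty$. Moreover,
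$$F_\Lambda(v+l)=F_\Lambda(v)+l\quad(l\in\Lambda),\qquad 0\le F_\Lambda(v+\eta)-F_\Lambda(v)\le2\eta\quad(\eta\ge0).\tag{3}$$
The identity follows by adding $l$ to all lengths. For the last inequality it suffices to take $\eta\le1$. Adding 1 to all lengths with probability $2(1-2^{-\eta})\le2\eta$ multiplies $\mathbf EK$ by $2^{-\eta}$.

We may therefore write
$$F_{\mathbb R}(v)=v+\kappa_d,\qquad F_{\mathbb Z}(v)=v+\kappa_d+\Pi_d(v),$$
where $\Pi_d\ge0$ is continuous and has period 1.

To bound $\Pi_d$, round real lengths randomly to adjacent integers, preserving their means. A length with fractional part $\phi$ has its expected Kraft term multiplied by $2^\phi(1-\phi/2)\le2^{0.0861}$. Hence $\Pi_d\le0.0861$.

## 5 Universal sample coding

In the Fisher metric of $n$ samples, the simplex has volume $V_n$. Our main result is that its cost equals that of a flat Gaussian family with the same volume.

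**Theorem 5.1 (Optimal cost of universal sample coding).** *For every $k\ge2$ and $\Lambda\in\{\mathbb Z,\mathbb R\}$, as $n\to\infty$,*
$$L_\Lambda(n)=F_\Lambda(\log V_n)+o(1).$$
*Equivalently,*
$$L_{\mathbb R}(n)=\frac{k-1}2\log n+\log\frac{\pi^{k/2}}{\Gamma(k/2)}+\kappa_{k-1}+o(1),\tag{4}$$
$$L_{\mathbb Z}(n)=L_{\mathbb R}(n)+\Pi_{k-1}(\log V_n)+o(1).$$

The upper bound is proved in Appendix B, and the lower bound in Section 5.3. In both we write $F=F_\Lambda$. By compactness, it suffices to work along subsequences on which
$$\log V_n-j_n\to v\in[0,1].\tag{5}$$
Along these, $F(\log V_n)=j_n+F(v)+o(1)$ by (3).

### 5.1 Probability estimation

Fix $0<\delta<1/(2k)$. Let $\mathcal P^\delta=\{P:\min_iP(i)\ge\delta\}$, and let $J_\delta$ be the integral defining $J$ restricted to $\mathcal P^\delta$. Then $J_\delta\uparrow J$ as $\delta\downarrow0$. The two lemmas below are standard estimates, proved in Appendix A.

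**Lemma 5.2.** *We have $\sum_N\sup_PW_P(N)\le Cn^{d/2}$. For all sufficiently large $n$, also $\sum_N\sup_{P\notin\mathcal P^\delta}W_P(N)\le C\sqrt\delta\,n^{d/2}$.*

A *patch* is a half-open cube $D$ of the grid $n^{-1/4}\mathbb Z^d$ that meets $\mathcal P^\delta$. For large $n$ all patches lie in $\mathcal P^{\delta/2}$. With $c_D$ the centre of $D$, put
$$\Sigma(P)=\operatorname{diag}(P)-PP^{\mathsf T}\in\mathbb R^{d\times d},\qquad \Phi_D=\sqrt n\,\Sigma(c_D)^{-1/2}.$$
For fixed $R>0$, consider pairs $(D,z)$ with $z\in R\mathbb Z^d$, and define
$$\mathcal I^-=\{(D,z):z+[0,R)^d\subseteq\Phi_DD\},\qquad \mathcal I^+=\{(D,z):z+[0,2R)^d\text{ meets }\Phi_DD\}.$$
As in Carter (2002), we smooth the counts by setting $\hat P=(N+U)/n$, where $U$ is independent and uniform on $[-\frac12,\frac12)^d$.

**Lemma 5.3.** *For fixed $\delta$ and $R$,*
$$\tau_n:=\sup_D\sup_{P\in D}\mathrm{TV}\big(\mathrm{Law}(\Phi_D\hat P),\ \mathcal N(\Phi_DP,I_d)\big)\to0,$$
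*and each of $\mathcal I^-$ and $\mathcal I^+$ has $(J_\delta+o(1))n^{d/2}/R^d$ elements.*

### 5.2 Coding algorithm

Algorithm 1 tiles the rescaled patches with independent copies of one Gaussian scheme. A random shift makes every $P$ uniformly distributed within its tile, so an average-case guarantee becomes a worst-case one. Independence makes the total Kraft sum concentrate. Lemma 4.1 then removes the remaining error.

---
**Algorithm 1** Sample coding for $P\in\mathcal P^\delta$

**Parameters:** a Gaussian scheme $(f,g,\ell)$ of side $R$, and an integer $a$.

**Common randomness:** a shift $\sigma$ uniform on $[0,R)^d$, and an independent copy $Z_{D,z}$ of the Gaussian scheme's randomness for each $(D,z)\in\mathcal I^+$.

1. Give message $(D,z,m)$ the length $j_n+\ell(m,Z_{D,z})$. If the resulting Kraft sum exceeds $1-2^{1-a}$, set all these lengths to $\infty$.
2. Find the patch $D\ni P$. Write $\Phi_DP=\sigma+z+\theta$ with $z\in R\mathbb Z^d$ and $\theta\in[0,R)^d$.
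3. Select the message $(D,z,m)$ with $m=f(\theta,Z_{D,z})$.
4. Decode it by rounding $n\Phi_D^{-1}(\sigma+z+g(m,Z_{D,z}))$ to the nearest integer vector. If this is not a count vector, use a fixed one.
5. Before transmitting, apply Lemma 4.1 with parameter $a$ to the scheme in steps 1–4.
---

Distributions outside $\mathcal P^\delta$ are handled by rejection sampling alone. Lemma 5.2 shows that this is cheap enough when $\delta$ is small.

### 5.3 Lower bound

For the converse, we extract a Gaussian scheme from an arbitrary sample code by restricting the code to a random tile.

**Theorem 5.4 (Lower bound).** *For every sequence of codes for $(P^{\otimes n})$, with $P\sim\Omega_J$ independent of $Z$,*
$$\mathbf E\,\ell\ge F_\Lambda(\log V_n)-o(1).$$

*Proof.* Regard the codes as producing counts. Assume (5) and $\mathbf E\,\ell<\infty$, and put $\xi=\ell-j_n$.

*Step 1: very short messages are rare.* Using all $k$ coordinates,
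$$\mathbf E\big\|\sqrt{N/n}-\sqrt P\big\|^2\le\mathbf E\sum_{i=1}^k\frac{(N_i/n-P(i))^2}{P(i)}=\frac dn .$$
Under $\Omega_J$, the vector $\sqrt P$ is uniform on the positive part of the unit sphere in $\mathbb R^k$. Hence it lies in any given ball of radius $r/\sqrt n$ with probability at most $Cr^dn^{-d/2}$.

Given $Z$, at most $2^{j_n-t}$ messages have length at most $j_n-t$, and each determines one value of $N$. Markov's inequality and a union bound give
$$\Pr(\xi\le-t)\le d/r^2+C2^{-t}r^d .$$
Taking $r=2^{t/(d+2)}$ shows that $\mathbf E[\min(\xi,0)^2]\le C$. By Cauchy–Schwarz, every event $B$ satisfies
$$\mathbf E[\xi;B]\ge-C\sqrt{\Pr(B)}.\tag{6}$$

*Step 2: a Gaussian scheme.* Fix an integer $a\ge1$, and put $R=2^a$ and $\beta=2^{-a}$. Choose $\delta$ with $J_\delta>(1-\beta)J$. The common randomness consists of $Z$, $U$ and a uniform pair $(D,z)\in\mathcal I^-$, all independent.

On input $\theta\in[0,R)^d$, run the given encoder on $P'=\Phi_D^{-1}(z+\theta)$. Decode message $m$ as
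$$y_m=\Phi_D\,\frac{g(m,Z)+U}{n}-z .$$
Give it length $\ell(m,Z)-j_n$ if $y_m\in[0,R)^d$, and length $\infty$ otherwise.

The tiles $\Phi_D^{-1}(z+[0,R)^d)$, $(D,z)\in\mathcal I^-$, are disjoint. For fixed $Z$ and $U$, each message therefore has finite length for at most one tile. By Lemma 5.3, for large $n$ the expected Kraft sum is at most
$$2^{j_n}/\#\mathcal I^-\le R^d2^{-v}/(1-\beta).$$
The same lemma gives $\epsilon_\theta\le\tau_n+\Pr(\theta+G\notin[0,R)^d)$. The average of this bound over $\theta$ is at most $\tau_n+d\,\mathbf E|G_1|/R$, which is at most $k\beta$ for large $n$.

The pointwise supremum of the Gaussian densities has integral $(1+R/\sqrt{2\pi})^d\le R^d$. Apply Lemma 4.1 with $S=R^d$ and the integer $a-d\log R$. The repaired scheme is exact, and
$$\mathbf EK\le R^d\Big(\frac{2^{-v}}{1-\beta}+\beta\Big)\le R^d2^{-v}(1+4\beta)\le R^d2^{-(v-6\beta)}.$$
Write $\mathbf E'$ for expectation when the input is $P'$ and $\theta$ is uniform. By (2), (3) and Jensen's inequality,
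$$F(v)-12\beta\le\mathbf E'[\xi;\mathcal A]+ak\beta+7\sqrt{k\beta}\le\mathbf E'[\xi;\mathcal A]+C\sqrt\beta.\tag{7}$$

*Step 3: comparison of priors.* On the tiles, $P'$ has density
$$\frac{\det\Phi_D}{R^d\,\#\mathcal I^-}=(1+o(1))\,J_\delta^{-1}\prod_iP(i)^{-1/2}$$
uniformly, and elsewhere its density is zero. Hence $(1-\beta)\mathrm{Law}(P')\le\Omega_J$ for large $n$.

We can thus generate $P\sim\Omega_J$ with an independent coin. With probability $1-\beta$ we take $P=P'$, and otherwise we draw from the residual law. The event that the coin selects $P'$ and $\mathcal A$ occurs fails with probability at most $(k+1)\beta$. Equations (6) and (7) give
$$\mathbf E\,\xi\ge(1-\beta)\,\mathbf E'[\xi;\mathcal A]-C\sqrt\beta\ge F(v)-C\sqrt\beta .$$
Let $n\to\infty$ and then $a\to\infty$. $\square$

The theorem also covers cost measured by entropy. Under any prior, a code satisfies $\mathbf H(M|Z)\le\mathbf E\,\ell$. Conversely, under $\Omega_J$, Theorem 5.4 applies to the lengths $-\log[(1-\eta)\Pr(M=m|Z)+\eta2^{-m}]$, $m\ge1$, for any $\eta\in(0,1)$. So the least $\mathbf H(M|Z)$ has the expansion (4), both under the Jeffreys prior and under the worst prior.

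## 6 Evaluation of the constant

Let $\rho$ have the chi distribution with $d+2$ degrees of freedom, and put $\nu=\omega_d\rho^d$. A uniform point in the centred ball of radius $\rho$ is standard Gaussian, since its density at $x$ is proportional to $\int_{\|x\|}^\infty re^{-r^2/2}dr$. The layered entropy of $G$ is
$$h_d=\mathbf E\log\nu=\log\omega_d+\tfrac d2\Big(1+\psi\big(\tfrac d2+1\big)\log e\Big),$$
where $\psi$ is the digamma function.

**Theorem 6.1 (The constant).**

1. *For $d=1$ we have $\kappa_1=-h_1$ and $F_{\mathbb Z}(v)=\mathbf E\lfloor s-\log\nu\rfloor$, where $s$ solves $\mathbf E\big[2^{-\lfloor s-\log\nu\rfloor}/\nu\big]=2^{-v}$.*
2. *For $d\ge2$, if $\mathbb R^d$ has a lattice packing by balls of density $\Delta$, then*
$$-h_d<\kappa_d\le-h_d+\frac{1-\Delta}{\Delta}\log\frac1{1-\Delta}.$$

The proof is in Appendix C. The value of $\kappa_1$ and the non-strict bounds in part 2 adapt results of Hegazy and Li (2022) and Ling and Li (2024) to definition (2). The integer formula and the strict inequality are our additions.

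For $k=2$, with $\gamma$ denoting Euler's constant, (4) becomes
$$L_{\mathbb R}(n)=\tfrac12\log n+\log\frac{\pi}{\sqrt2}-\Big(1-\frac\gamma2\Big)\log e+o(1).\tag{8}$$

In the ball representation above, $h_d$ is the differential entropy of $G$ given $\rho$. It is therefore smaller than $\frac d2\log(2\pi e)$. So for every $k$, sample coding costs strictly more than the redundancy (1). Table 2 gives the first values, using the hexagonal and face-centred cubic packings.

**Table 2:** Constant added to $\frac{k-1}2\log n$, in bits.

| $k$ | Source coding redundancy (1) | Sample coding (4) |
|---|---|---|
| 2 | $-0.3956$ | $0.1252$ |
| 3 | $-1.4427$ | between $-0.610$ and $-0.258$ |
| 4 | $-2.8383$ | between $-1.786$ and $-1.103$ |

## 7 Coding under restrictions

Algorithm 1, like the one-shot methods of Section 3, knows $n$ in advance, uses common randomness, and has unbounded length. Each of these features can be removed at a price of $O(d)$ bits, by an explicit construction.

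In a *sequential code*, the encoder maps $(P,Z)$ to one stream of bits. The decoder reads the stream in order and emits $X_1,X_2,\ldots$, i.i.d. with law $P$. Let $T_n$ be the number of bits read when $X_n$ is emitted. Given $Z$, these bits form a prefix-free code for $X^n$.

**Theorem 7.1 (Non-asymptotic codes).** *Let $k\ge2$.*

1. *One sequential code satisfies $\mathbf E\,T_n\le\frac d2\log(1+n/d)+4d$ for all $n\ge1$ and all $P$.*
2. *For each $n$, an exact prefix-free code that uses only private randomness has expected length at most $\frac d2\log n+6d$ for all $P$.*
3. *For each $n$, an exact code with common randomness has fixed length at most $\frac d2\log n+4d$.*

The proof is in Appendix D.

For comparison, give $P$ the uniform prior, whose differential entropy is $-\log d!\ge-d\log d$. Since $\mathbf E\|N/n-P\|^2\le1/n$, the Gaussian maximum entropy bound gives
$$L_{\mathbb R}(n)\ge I(P;N)\ge\frac d2\log\frac{n}{2\pi ed}.$$
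Together with $L_{\mathbb R}\ge0$, this shows that part 1 is within $7d$ bits of optimal for all $n$ and $k$.

Parts 2 and 3 cannot be combined. Without common randomness, each $W_P$ is a mixture of the output laws of the individual messages. The $W_P$ span a space of dimension $\binom{n+d}{d}$, because the polynomials $P\mapsto W_P(N)$ are linearly independent. A fixed-length code then needs $\binom{n+d}d$ messages, as many as sending the counts.

The sequential code is built from a binary one. To simulate $\mathrm{Bern}(p)$, the encoder streams a binary expansion of $\frac2\pi\arcsin\sqrt p$. The first $m$ digits confine $p$ to a closed interval $I_m$. For a binary string $x$ with $x_{(1)}$ ones and $x_{(0)}$ zeros, put
$$\mu_m(x)=\min_{q\in I_m}q^{x_{(1)}}(1-q)^{x_{(0)}},\qquad\mu_{-1}(x)=0.$$
By unimodality the minimum is attained at an endpoint. Each step of Algorithm 2 therefore takes a constant number of evaluations of elementary functions.

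---
**Algorithm 2** Sequential binary decoder

Start with $m=0$ and $x$ empty. Repeatedly choose one move, with probability proportional to its weight:

- For $b\in\{0,1\}$, emit $b$ and set $x\leftarrow xb$. The weight is $\mu_m(xb)-\mu_{m-1}(xb)$.
- Read a digit and set $m\leftarrow m+1$. The weight is $\mu_m(x)-\mu_m(x0)-\mu_m(x1)$.
---

Realizing an increasing sequence of semimeasures by a growing string is an idea of Zvonkin and Levin (1970). Sending digits of a parameter only as needed appears in Brassard et al. (2019). The arcsine coordinate and the minimum over whole strings are what give the cost $\frac12\log n+O(1)$ for all $n$ at once.

## 8 Limitations and further work

For $k\ge3$, the constant $\kappa_{k-1}$ is characterized by (2) and bounded by Theorem 6.1, but we have no closed form for it. The strict inequality is proved by compactness and gives no numerical gap.

Theorem 5.1 holds for fixed $k$ and gives no rate of convergence. We make no claim that Algorithm 1 is computationally efficient. Theorem 7.1 is explicit and uniform in $k$, but the optimal constants under its three restrictions remain open.

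## 9 Conclusion

Up to a vanishing term, the cost of universal sample coding is the logarithm of the Fisher volume of the simplex plus a Gaussian simulation constant, with a small periodic correction for integer lengths. It has the same leading term as the redundancy of universal source coding and a strictly larger constant. The leading term remains achievable with an unknown horizon, without common randomness, or with fixed-length messages.

## A Probability estimation proofs

*Proof of Lemma 5.2.* The likelihood is maximized at $P=N/n$. The bounds $n!\le e\sqrt n(n/e)^n$ and $m!\ge\sqrt{m+1}\,(m/e)^m$ give
$$\sup_PW_P(N)\le e\sqrt n\prod_{i=1}^k(N_i+1)^{-1/2}.$$
The largest count is at least $n/k$, so its factor cancels $\sqrt n$ up to $\sqrt k$. Sum over its position and over the other $d$ counts, using $\sum_{0\le m\le x}(m+1)^{-1/2}\le2\sqrt{x+1}$. This proves the first claim.

A count below $2\delta n$ cannot be the largest. The same sum restricted to vectors with such a count is therefore at most $C\sqrt{2\delta n+1}\,n^{(d-1)/2}$. If all counts are at least $2\delta n$ and some $P(i)<\delta$, Hoeffding's inequality gives $W_P(N)\le e^{-2n\delta^2}$. There are at most $(n+1)^d$ count vectors, so these contribute $o(1)$. $\square$

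*Proof of Lemma 5.3.* By compactness, it suffices to treat sequences $P_n\in D_n$ with $P_n\to P_*\in\mathcal P^\delta$. By Stirling's formula, the density of $\sqrt n(\hat P-P_n)$ converges pointwise to that of $\mathcal N(0,\Sigma(P_*))$. Scheffé's lemma gives convergence in total variation. The laws $\mathcal N(0,\Sigma(c_{D_n}))$ have the same limit. Total variation is invariant under invertible affine maps, so $\tau_n\to0$.

Since $\det\Sigma(P)=\prod_{i=1}^kP(i)$, the quantity $n^{-d/2}\sum_D|\Phi_DD|$ is a Riemann sum tending to $J_\delta$. Each $\Phi_DD$ is an affine image of the unit cube, with all singular values of order $n^{1/4}$ uniformly in $D$. The points within $2R\sqrt d$ of its boundary thus have volume $O(n^{-1/4})|\Phi_DD|$. Both counts follow. $\square$

## B Upper bound proof

*Proof of the upper bound in Theorem 5.1.* Assume (5) and fix $\eta>0$. By (2) and (3), there is a Gaussian scheme of some side $R$, with length $\ell_0$, such that
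$$\mathbf EK\le R^d2^{-v-\eta},\qquad\mathbf E\,\ell_0\le F(v)+3\eta .$$
In particular $\ell_0$ is integrable. Choose an integer $a$ with $2^{-\eta}<1-2^{1-a}$.

*Near the boundary.* For $P\notin\mathcal P^\delta$, apply Lemma 4.1 to a scheme with all lengths infinite, using the second bound of Lemma 5.2. The result is exact, has Kraft sum $2^{-a}$, and has expected length at most
$$a+\log\big(C\sqrt\delta\,n^{d/2}\big)+7 .$$
Fix $\delta$ so small that this is at most $j_n+F(v)$ for all $n$.

*In the interior.* For $P\in\mathcal P^\delta$, use Algorithm 1. The Kraft sum tested in step 1 is $2^{-j_n}\sum_{\mathcal I^+}K(Z_{D,z})$. By Lemma 5.3 its mean is at most $2^{-\eta}+o(1)$. The summands are i.i.d. with a fixed integrable law. By the weak law of large numbers, the probability $q_n$ that step 1 forces an abort tends to zero.

For each $P$, the point $\theta$ in step 2 is uniform, and $(z,\theta)$ is independent of the copies of $Z$. Two facts follow. First, $\ell(m,Z_{D,z})$ has the law of $\ell_0$, whatever $n$ and $P$ are. Second,
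$$\sigma+z+g(m,Z_{D,z})\sim\mathcal N(\Phi_DP,I_d).$$
The rounding in step 4 maps $\Phi_D\hat P$ to $N$. Lemma 5.3 therefore gives $\epsilon_P\le\tau_n+q_n$.

Apply Lemma 4.1 with $S=Cn^{d/2}$ from Lemma 5.2. Then
$$\mathbf E\,\ell'-j_n\le\mathbf E\,\ell_0+\mathbf E[|\ell_0|;\mathcal A^c]+\epsilon_P(a+\log S-j_n)+7\sqrt{\epsilon_P}.$$
Here $\log S-j_n$ is bounded, and $\Pr(\mathcal A^c)=\epsilon_P\to0$ uniformly in $P$. So the right side is at most $F(v)+3\eta+o(1)$, uniformly in $P$.

The disjoint union of the two message sets has Kraft sum at most $(1-2^{1-a})+2^{-a}+2^{-a}=1$. All lengths lie in $\Lambda\cup\{\infty\}$, so this is a code for the whole simplex. Letting $\eta\to0$ completes the proof. $\square$

## C The Gaussian constant

This appendix proves Theorem 6.1. For a Gaussian scheme and a message $m$ of finite length $\ell_m$, let $y_m$ be its output and let $\mathcal C_m=\{\theta:f(\theta,Z)=m\}$. For quantities indexed by these messages, write $\langle x_m\rangle=R^{-d}\,\mathbf E\sum_mx_m$.

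**Lower bound.** For $s\in\mathbb R$, define a nonincreasing function $\lambda$ and a number $t$ by
$$\lambda(x)=s-\log x,\quad t=2^s\log e\quad(\Lambda=\mathbb R),\qquad\lambda(x)=\lfloor s-\log x\rfloor,\quad t=2^s\quad(\Lambda=\mathbb Z).$$
In both cases, direct integration gives
$$\int_0^\infty(\lambda(x)-l)_+\,dx=t2^{-l}\qquad(l\in\Lambda).\tag{9}$$
Choose $s$ so that $\mathbf E[2^{-\lambda(\nu)}/\nu]=2^{-v}$. For real lengths this means $s=v$. For integer lengths a solution exists, because the expectation is continuous in $s$ and lies between $2^{-s}$ and $2^{1-s}$.

The variable $\omega_d\|G\|^d$ is distributed as a uniform point of $(0,\nu)$. So (9) with $l=\lambda(\nu)$ gives
$$\mathbf E\,\lambda(\omega_d\|G\|^d)=\mathbf E\,\lambda(\nu)+t2^{-v}.$$
Put $u_m(\theta)=\lambda(\omega_d\|\theta-y_m\|^d)-\ell_m$. Exactness and (9) imply
$$\mathbf E\,\lambda(\nu)+t2^{-v}-\mathbf E\,\ell=\Big\langle\int_{\mathcal C_m}u_m\Big\rangle\le\Big\langle\int_{\mathbb R^d}(u_m)_+\Big\rangle=\frac{t\,\mathbf EK}{R^d}.\tag{10}$$
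Consequently
$$F_\Lambda(v)\ge\mathbf E\,\lambda(\nu),\tag{11}$$
and in particular $\kappa_d\ge-h_d$.

**Upper bound for $d=1$.** Draw $\rho$, and partition the line into intervals of length $\nu=2\rho$ with a uniform shift. Send the interval containing $\theta$ and output its midpoint. The error is standard Gaussian.

Give each interval that meets $[0,R)$ the length $\lambda(\nu)$. Given $\nu$, there are $R/\nu+1$ such intervals on average. Hence $\mathbf EK=R2^{-v}+\mathbf E2^{-\lambda(\nu)}$, and the last term is finite. Letting $R\to\infty$ and using (3) gives equality in (11). This proves part 1.

**Upper bound for $d\ge2$.** Draw $\rho$, and scale the lattice packing so that its balls have radius $\rho$. In rounds $i=1,2,\ldots$, translate the packing independently and uniformly. Send the first round in which $\theta$ is covered, together with the covering ball, and output the centre of that ball. The error is again standard Gaussian.

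Give the balls of round $i$ that meet the cube the length $-\log\nu-(i-1)\log(1-\Delta)$. Given $\rho$, each round has on average at most $\Delta(R+2\rho)^d/\nu$ such balls. Thus
$$\mathbf EK\le\mathbf E(R+2\rho)^d,\qquad\mathbf E\,\ell=-h_d+\frac{1-\Delta}\Delta\log\frac1{1-\Delta}.$$
Letting $R\to\infty$ gives the upper bound in part 2.

**Strictness for $d\ge2$.** Suppose that $\kappa_d=-h_d$. We show that finitely many balls and half-spaces would then tile a neighbourhood of one of the balls.

Take $\Lambda=\mathbb R$ and $s=v=0$. Let $B_m$ be the ball centred at $y_m$ with volume $b_m=2^{-\ell_m}$, and let $r_m$ be its radius. Then $u_m$ is positive inside $B_m$ and negative outside it. For a scheme with $\langle b_m\rangle\le1$ and $\mathbf E\,\ell\le-h_d+\varepsilon$, (10) gives
$$\Big\langle\int_{B_m\triangle\mathcal C_m}|u_m|\Big\rangle\le\varepsilon .$$
The set $\{|u_m|\le\eta\}$ has volume $(2^\eta-2^{-\eta})b_m$. Hence $\langle|B_m\triangle\mathcal C_m|\rangle\le2^\eta-2^{-\eta}+\varepsilon/\eta$. So for every $\alpha>0$ there is a scheme with
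$$\langle b_m\rangle\le1,\qquad\langle|B_m\triangle\mathcal C_m|\rangle\le\alpha.\tag{12}$$

Let $B'_m$ be the ball of volume $\alpha$ centred at $y_m$. The Gaussian density is at most 1, so $\langle|\mathcal C_m\cap B'_m|\rangle\le\alpha$. With (12), this gives $\langle\min(b_m,\alpha)\rangle\le2\alpha$. Call $B_m$ *large* if $b_m\ge\alpha$. Then
$$\langle\mathbf 1\{b_m\ge\alpha\}\rangle\le2,\qquad\langle b_m\mathbf 1\{b_m<\alpha\}\rangle\le2\alpha.\tag{13}$$

Put $q=\frac12\Pr(1\le\|G\|\le2)$, fix $r_*$ with $(2/r_*)^d\le q/2$, and take $\alpha\le\min(q/2,\omega_d)$. For uniform $\theta$, (12) gives
$$\Pr(\theta\notin B_M)\le\alpha,\qquad\Pr(\|\theta-y_M\|\le2,\ r_M>r_*)\le(2/r_*)^d .$$
Therefore, with probability at least $q$, the ball $B_M$ is large, has its centre within distance 2 of $\theta$, and has radius in $[1,r_*]$. Call this event $\mathcal E$.

Extend all cells and balls periodically by $R\mathbb Z^d$, so that the cells partition $\mathbb R^d$ up to a null set. Let $O$ be the open ball of radius $r_*+3$ about $\theta$. Let $\chi(x)$ count the large balls containing $x$. By (12) and (13),
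$$\mathbf E\int_O|1-\chi|\le3\alpha|O|.$$
The expected number of large balls meeting $O$ is
$$\big\langle\omega_d(r_m+r_*+3)^d\,\mathbf 1\{b_m\ge\alpha\}\big\rangle\le2^d(1+2|O|).$$
By Markov's inequality, there is a realization in $\mathcal E$ for which $\int_O|1-\chi|\le9\alpha|O|/q$ and at most $3\cdot2^d(1+2|O|)/q$ large balls meet $O$. The latter bound does not depend on $\alpha$.

Translate $\theta$ to the origin and let $\alpha\to0$. Along a subsequence, the number of these balls is constant. Along a further subsequence, each indicator converges in $L^1(O)$ to that of a ball, a half-space, $\emptyset$ or $\mathbb R^d$. The limiting indicators sum to 1 almost everywhere in $O$. One limit is a ball $B$ of radius at least 1 whose closure lies in $O$.

Since $d\ge2$, finitely many hyperplanes and spheres different from $\partial B$ cannot cover $\partial B$. Near a point of $\partial B$ that they miss, the sum equals a constant plus a positive multiple of $\mathbf 1_B$. It cannot then be 1 on both sides of $\partial B$. This contradiction proves $\kappa_d>-h_d$. $\square$

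## D Non-asymptotic code proofs

This appendix proves Theorem 7.1. If $p=\sin^2\phi$ and $p'=\sin^2\phi'$ with $\phi,\phi'\in[0,\pi/2]$, the two Bernoulli laws have Hellinger affinity $\cos(\phi-\phi')$. Hence
$$\mathrm{TV}\big(\mathrm{Bern}(p)^{\otimes n},\mathrm{Bern}(p')^{\otimes n}\big)\le\sqrt{1-\cos^{2n}(\phi-\phi')}\le\sqrt n\,|\phi-\phi'|.\tag{14}$$
Put $A=\frac\pi2\sqrt n$ and $j=\lceil\log A\rceil$.

**Part 1, binary case.** The weights in Algorithm 2 are nonnegative, because the intervals $I_m$ are nested and a minimum of sums is at least the sum of the minima.

We claim that each move from each state $(m,x)$ occurs with unconditional probability equal to its weight. By induction on $m+|x|$, the state is visited with probability
$$[\mu_m(x)-\mu_{m-1}(x)]+[\mu_{m-1}(x)-\mu_{m-1}(x0)-\mu_{m-1}(x1)].$$
The two brackets account for arriving by an emission and by a read. For empty $x$, the first bracket is $\mathbf 1\{m=0\}$ and accounts for the start. The total equals the sum of the three outgoing weights, which proves the claim.

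For $|x|=n$, it follows that
$$\Pr(X^n=x,\ T_n=m)=\mu_m(x)-\mu_{m-1}(x).\tag{15}$$
Summing over $m$ gives $\mathrm{Bern}(p)^{\otimes n}(x)$, so the code is exact.

Moreover, $\Pr(T_n>m)=1-\sum_{|x|=n}\mu_m(x)$. This is the total variation distance between the product laws at the two endpoints of $I_m$, and by (14) it is at most $A2^{-m}$. Thus
$$\mathbf E\,T_n\le j+2A2^{-j}\le\log A+2=\tfrac12\log n+\log(2\pi).\tag{16}$$

**Part 1, general case.** Use the binary tree with internal nodes $1,\ldots,d$, in which node $i$ has children $2i$ and $2i+1$. Label its $k$ leaves by the symbols. Let $p_i$ be the conditional probability under $P$ of moving right at node $i$, with $p_i=0$ at nodes of probability zero.

Each node runs Algorithm 2 for $p_i$, with independent coins taken from $Z$. To produce a sample, walk from the root to a leaf, requesting one new output from each node visited. The samples are i.i.d. with law $P$. The encoder simulates the decoder and places the digits in the stream in the order in which they will be read.

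Let $n_i$ be the number of visits to node $i$ during the first $n$ samples. It is determined by the outputs of the proper ancestors of $i$, so it is independent of the coins at $i$. By (16),
$$\mathbf E\,T_n\le\tfrac12\,\mathbf E\sum_i\log(1+n_i)+d\log(2\pi).$$
Let $m_r$ be the number of internal nodes at depth $r$, for $0\le r\le h$, so that $m_r=2^r$ for $r<h$. The visits at each depth total at most $n$. By concavity,
$$\sum_i\log(1+n_i)\le\sum_rm_r\log\Big(1+\frac n{m_r}\Big)\le d\log\Big(1+\frac nd\Big)+\sum_rm_r\log\frac d{m_r}.$$
Apply Gibbs' inequality with weight $\frac15$ at depth $h$ and weights $\frac45\,2^{r-h}$ at depths $r<h$. The last sum is at most
$$d\log5+\sum_{r<h}2^r(h-r-2)=d\log5-h .$$
Since $\frac12\log5+\log(2\pi)<4$, part 1 follows.

For parts 2 and 3 it suffices to produce $n$ i.i.d. $\mathrm{Bern}(p_i)$ symbols independently at each of the $d$ nodes. The same walks then yield $X^n$.

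**Part 2.** At each node, the encoder privately draws $T$ from the law of $\max(T_n,j)$. It sends $T-j$ in unary, followed by the first $T$ digits. The decoder privately draws $x\in\{0,1\}^n$ with probability proportional to $\mu_j(x)$ if $T=j$, and to $\mu_T(x)-\mu_{T-1}(x)$ otherwise. These weights depend only on the message, and (15) gives exactness.

The message has $2T-j+1$ bits. Its expected length is at most
$$j+1+2\sum_{m\ge j}A2^{-m}\le\log A+5<\tfrac12\log n+6 .$$
Concatenating the $d$ messages proves part 2.

**Part 3.** We construct a random function $Y:[0,1]\to\{0,\ldots,n\}$ that takes fewer than $6\sqrt n$ values and satisfies $Y(p)\sim W_p=\mathrm{Bin}(n,p)$ for every $p$.

On $[i/n,(i+1)/n]$, the probability $W_p(y)$ decreases in $p$ for $y\le i$ and increases for $y>i$. Put $w(p)=\sum_{y\le i}W_p(y)$, which is continuous and strictly decreasing. Take $U$ uniform on $[0,1]$ and variables $Y_-\le i<Y_+$ such that, for all $p$ in the interval,
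$$\Pr(U\le w(p),\,Y_-=y)=W_p(y)\quad(y\le i),\qquad\Pr(U>w(p),\,Y_+=y)=W_p(y)\quad(y>i).$$
Such joint laws exist. As functions of $u=w(p)$, the first family is nondecreasing with sum $u$, and the second is nonincreasing with sum $1-u$.

Set $Y(p)=Y_-$ if $U\le w(p)$, and $Y(p)=Y_+$ otherwise. This function has the right marginals and jumps at most once, with probability $\mathrm{TV}(W_{i/n},W_{(i+1)/n})$. By (14), these probabilities sum to at most $A$ over the $n$ intervals.

Put $b=\lceil\sqrt n\rceil$, and group the intervals into at most $b$ runs of at most $b$ consecutive intervals. Within a run, join the functions by drawing each conditionally on the value at the shared endpoint. This preserves their laws. The number $\zeta_r$ of jumps in run $r$ lies in $[0,b]$, and $\sum_r\mathbf E\,\zeta_r\le A$.

We are free to choose the coupling between runs, and use the classical device of opposite rearrangement. Suppose that two variables each range over an interval of length at most $b$. If they are coupled through opposite quantiles, their sum has the same property, since their increments have opposite signs.

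Couple each $\zeta_r$ in this way with the sum of its predecessors, and draw the function on run $r$ conditionally on $\zeta_r$. Then $\sum_r\zeta_r$ ranges over an interval of length at most $b$ and has mean at most $A$. So it is at most $A+b$. Assigning each $p$ to one run, we obtain a function $Y$ with at most $A+2b<6\sqrt n$ values.

Let $Y$ be the common randomness. The encoder sends the rank of $Y(p)$ among the values of $Y$, and the decoder outputs a uniformly random string with $Y(p)$ ones. With independent copies at the $d$ nodes there are at most $(6\sqrt n)^d$ messages. They fit in $\lceil d\log(6\sqrt n)\rceil\le\frac d2\log n+4d$ bits. $\square$
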